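\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\hE}{\hat{E}}
\newcommand{\tcal}{\hat{\tau}_{\mathrm{cal}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\bf On the unbiasedness of calibrated propensity score weighting
with multi-stage clustered data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibrating propensity score weights within clusters is a way to adjust for
unmeasured cluster-level confounders. The main theorem of \citet{yang2016}
asserts that the resulting estimator is unbiased for the average treatment
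effect with no model for either the treatment or the outcome. We show that
this theorem is false as stated: in an example with a three-valued covariate,
the effect is $1/3$ and the estimator is at most $1/4$ with probability
tending to one. We then prove a corrected theorem. If each outcome regression
is a linear function of the covariates plus an arbitrary cluster term, and the
design is noninformative, then conditional unbiasedness, a variance bound and
a normal approximation follow in a few lines from the calibration constraints
and the nonnegativity of the weights, without linearization. The condition on
the outcome cannot be weakened. For bounded covariates and growing clusters,
it is necessary and sufficient for consistency under every propensity score,
also when the design is informative.
\end{abstract}

\noindent{\it Keywords:} Calibration; Counterexample; Covariate Balance;
Unmeasured Confounder.

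\section{Introduction}

When treatments are not randomized, treated and control units may differ in
ways that also affect their outcomes. If these differences are recorded in
covariates, they can be removed by adjusting for the propensity score
\citep{rosenbaum1983}. Surveys add two difficulties. Units are drawn in stages
with unequal probabilities, and units of one cluster share circumstances that
nobody has recorded. \citet{li2013} compared fixed and random effect models
for the propensity score with such multilevel data.

Calibration chooses weights that reproduce given totals exactly
\citep{deville1992}. In causal inference it appears as entropy balancing
\citep{hainmueller2012}, which \citet{zhao2017} proved to be doubly robust for
independent units. \citet{kim2016} used calibration for nonresponse in cluster
samples. \citet{yang2016} calibrated inverse propensity score weights to the
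covariate totals and to the size of every sampled cluster. Theorem~1 of that
paper, its main result, states that the estimator is unbiased under
ignorability, overlap, and independence of the covariates and the cluster
effect. A later preprint \citep{yang2017} uses the same argument for
generalized linear mixed models with unspecified links. To our knowledge the
journal version \citep{yang2018} claims double robustness instead, that is,
consistency under a correct propensity score model or a linear mixed outcome
model; we have not compared our proofs with those of that version. More
recently, \citet{benmichael2026} decomposed the bias of weighting estimators
with clusters, and stressed that cluster intercepts and overall balance leave
the imbalance within clusters uncontrolled.

Our aim is a simple proof of the main theorem of \citet{yang2016}. At its
stated strength this is impossible, because the theorem is false, whether
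unbiasedness is read exactly or asymptotically. We give a counterexample,
locate the error, which is a division by zero, and give a short proof of a
corrected statement. We then show that the hypothesis we add on the outcome is
the weakest one under which the estimator is robust to the propensity score.

That exact balance removes the bias of a linear outcome model is not our idea.
It is standard in survey calibration, and it underlies Remark~2 of
\citet{yang2016} and the work of \citet{zhao2017} and \citet{benmichael2026}.
Proving normality conditionally on balancing weights is also familiar; see
\citet{athey2018}. What we add is the counterexample, the converse, and the
observation that the cluster constraints alone bound the weights well enough
for consistency and normality.

Section~2 fixes the model and Section~3 recalls the estimator. Section~4
states the results, Section~5 treats several treatment levels, and Section~6
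lists what remains unproved. All proofs are in the Appendix.

\section{Basic Setup}

The population has $M$ clusters of nonrandom sizes $N_i$, with
$N=\sum_i N_i$. Cluster $i$ has an unobserved effect $U_i$. Its unit $j$ has
covariates $X_{ij}$, a treatment $A_{ij}\in\{0,1\}$, integrable potential
outcomes $Y_{ij}(0)$ and $Y_{ij}(1)$, and the observed outcome
$Y_{ij}=Y_{ij}(A_{ij})$. Clusters are independent, the units of cluster $i$
are independent given $U_i$, and every unit has the law of a generic
$\{X,U,A,Y(0),Y(1)\}$. The target is $\tau=E\{Y(1)-Y(0)\}$. Write
\begin{gather*}
I_a=I(A=a),\qquad e=e(X,U)=\pr(A=1\mid X,U),\\
\mu_a=\mu_a(X,U)=E\{Y(a)\mid X,U\},\qquad \epsilon=Y-\mu_A(X,U).
\end{gather*}

A set $S_I$ of $m$ clusters is drawn with inclusion probabilities $\pi_i>0$.
Then $n_i$ units are drawn from cluster $i\in S_I$ with probabilities
$\pi_{j|i}>0$, giving $n=\sum_i n_i$ units with design weights
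$\omega_{ij}=(\pi_i\pi_{j|i})^{-1}$. With sums taken over sampled units, put
\[
\hat N_i=\sum_j\omega_{ij},\quad \hat N=\sum_i\hat N_i,\quad
\hE_i(f)=\frac1{\hat N_i}\sum_j\omega_{ij}f_{ij},\quad
\hE(f)=\frac1{\hat N}\sum_{i,j}\omega_{ij}f_{ij}.
\]
Let $\nu_i=\hat N_i/\hat N$ be the share of cluster $i$, and let
$\nu=\max_i\nu_i$.

The next four assumptions are those of \citet{yang2016}, where the first three
are claimed to give unbiasedness.

\begin{assumption}[Ignorability]\label{a:ign}
$Y(a)$ and $A$ are independent given $(X,U)$, for $a=0,1$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
$e(X,U)$ is bounded away from $0$ and $1$.
\end{assumption}

\begin{assumption}\label{a:indep}
$X$ is independent of $U$.
\end{assumption}

\begin{assumption}\label{a:moment}
$Y(0)$ and $Y(1)$ have finite fourth moments.
\end{assumption}

Let $\cL$ be the linear space of random variables almost surely equal to
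$\beta^TX+g(U)$ for some vector $\beta$ and some function $g$. The missing
hypothesis is the following.

\begin{assumption}[Additive linearity]\label{a:lin}
$\mu_0\in\cL$ and $\mu_1\in\cL$.
\end{assumption}

We call the design \emph{noninformative} if it depends on the population only
through the values $(X_{ij},U_i,A_{ij})$. Let $\cF$ be the $\sigma$-field
generated by these values and the sample indicators. For a noninformative
design, Assumption~\ref{a:ign} and the independence of the units imply that
\begin{equation}\label{eq:errors}
\text{given $\cF$, the $\epsilon_{ij}$ are independent and have mean zero.}
\end{equation}

\section{Methodology}

The estimator of \citet{yang2016} is
\[
\tcal=\hE\{(I_1-I_0)\alpha Y\},
\]
where $\alpha_{ij}>0$ stands for the inverse probability of the treatment
received. The weights satisfy the calibration constraints
\begin{equation}\label{eq:cal}
\hE(I_a\alpha X)=\hE(X),\qquad \hE_i(I_a\alpha)=1
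\qquad(i\in S_I;\ a=0,1).
\end{equation}
Since $g(U)$ is constant within a cluster, these constraints give
\begin{equation}\label{eq:balance}
\hE(I_a\alpha\,\ell)=\hE(\ell)\qquad(\ell\in\cL;\ a=0,1).
\end{equation}

\subsection{Computation}

Each of the two steps can be written as the minimization of
\begin{equation}\label{eq:objective}
\sum_{i\in S_I}\nu_i\,\hE_i\{\rho(\gamma_i+b^TX)\}
\end{equation}
over the intercepts $\gamma_i$ and the slope $b$, for a convex loss $\rho$.

\begin{description}
\item[Step 0.] Fit a fixed effect logistic model, that is, use the loss
$\rho(t)=\log\{1+\exp(t)\}-At$. If $\hat t_{ij}$ is the fitted linear
predictor, the initial weights are
$d_{ij}=1+\exp\{(1-2A_{ij})\hat t_{ij}\}$. We also allow the uniform choice
$d_{ij}=1$.
\item[Step 1.] Minimize the Kullback--Leibler distance
$\hE\{\alpha\log(\alpha/d)\}$ subject to \eqref{eq:cal}. The weights are
computed in the tilted form
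\begin{equation}\label{eq:tilt}
\alpha_{ij}=d_{ij}\exp(\kappa_{ai}+\lambda_a^TX_{ij})\qquad(A_{ij}=a).
\end{equation}
For weights of this form, the constraints for arm $a$ are exactly the
stationarity equations of \eqref{eq:objective} at
$(\gamma_i,b)=(\kappa_{ai},\lambda_a)$, with the loss
$\rho(t)=I_a\,d\exp(t)-t$.
\end{description}

Let $\cE$ be the event that these minima are attained. On $\cE$ the weights
are unique by strict convexity, and they do not involve the outcomes except
through the design. The event fails if, for instance, some sampled cluster
has no treated unit.

\section{Main results}

We begin by showing that Assumptions~\ref{a:ign}--\ref{a:moment} are not
enough.

\begin{theorem}\label{t:counter}
Draw $m$ of $2m$ clusters, and $k$ of the $2k$ units of each, by simple random
sampling.
\begin{enumerate}
\item[(a)] Let $X$ be uniform on $\{0,1,2\}$ and independent of $U$, and let
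\[
e(0,U)=0.1,\quad e(1,U)=0.15,\quad e(2,U)=0.9,\qquad
Y(0)=0,\quad Y(1)=I(X=1).
\]
Then Assumptions~\ref{a:ign}--\ref{a:moment} hold and $\tau=1/3$. For either
choice of initial weights, and an absolute constant $c>0$,
\[
\pr(\cE\text{ holds and }\tcal\le1/4)\ge1-12m\exp(-ck),
\]
and $E(\tcal\mid\cE)\le1/4+12m\exp(-ck)$.
\item[(b)] For every $k$ there are two models satisfying
Assumptions~\ref{a:ign}--\ref{a:lin} that have different values of $\tau$ and,
for every $m$, the same law of the observed sample. Hence no estimator is
unbiased in both.
\end{enumerate}
\end{theorem}

With $k=m\to\infty$, part (a) shows that $\tcal$ is neither consistent nor
asymptotically unbiased. This contradicts Theorem~1 of \citet{yang2016}, and
also Theorem~2 there, read as a central limit theorem centered at $\tau$.
Part (b) shows that exact unconditional unbiasedness cannot be restored by
defining the estimator suitably outside $\cE$. It is an instance of the known
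failure of identification in short panels \citep{chernozhukov2013}.

\begin{remark}
The proof in \citet[Appendix~A]{yang2016} subtracts from $Y(a)$ the cluster
term
\[
\frac{E(q_a\mu_a\mid U)}{E(q_a\mid U)},\qquad
q_a=E(I_a\alpha-1\mid X,U).
\]
Set $I_a\alpha-1$ to zero outside $\cE$ so that $q_a$ is defined. In the
design of Theorem~\ref{t:counter}, the values of $I_a\alpha-1$ in a cluster
are exchangeable given $U_i$, and they sum to zero by \eqref{eq:cal}. The
denominator is therefore zero. No choice of cluster term helps unless the
numerator has mean zero, and that mean is the bias in arm $a$.
\end{remark}

\begin{remark}
Restricting to generalized linear mixed models with unspecified links does not
by itself remove the bias. In part (a) take $U=0$, so that $e=h(X+U)$ for a
smooth increasing $h$. Replace the outcomes by binary ones with
$\mathrm{logit}\,\mu_a=aX\log3+U$. Then $\mu_0=1/2$ and
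$\mu_1=1/2+X/5+I(X=1)/20$. By \eqref{eq:balance}, part (a), and the variance
bound in Theorem~\ref{t:main}(b) below, whose proof does not use
Assumption~\ref{a:lin}, we get $\tcal\le\tau-1/240+o_p(1)$ as
$k=m\to\infty$.
\end{remark}

We now state the corrected theorem. Let $\tilde\tau=\hE(\mu_1-\mu_0)$, the
design-weighted estimator one would use if the conditional effect of every
sampled unit were known. Since the $\omega_{ij}$ are inverse inclusion
probabilities, $E\{\hat N(\tilde\tau-\tau)\}=0$. In particular
$E(\tilde\tau)=\tau$ when the design fixes $\hat N$.

\begin{theorem}\label{t:main}
Suppose that Assumptions~\ref{a:ign} and \ref{a:lin} hold and that the design
is noninformative. The following hold on $\cE$.
\begin{enumerate}
\item[(a)] $E(\tcal\mid\cF)=\tilde\tau$.
\item[(b)] If $E(\epsilon^2\mid X,U,A)\le\sigma^2$, then
$s^2=\var(\tcal\mid\cF)\le2\sigma^2\nu$.
\item[(c)] If $E(\epsilon^2\mid X,U,A)\ge c_2>0$ and
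$E(|\epsilon|^3\mid X,U,A)\le c_3$, then
\[
\sup_z\left|\pr\left(\frac{\tcal-\tilde\tau}{s}\le z\,\Big|\,\cF\right)
-\Phi(z)\right|\le C\,n^{1/2}\nu,
\]
where $\Phi$ is the standard normal distribution function and $C$ depends only
on $c_2$ and $c_3$.
\end{enumerate}
\end{theorem}

Under the condition in (b), $\tcal$ is thus consistent whenever
$\pr(\cE)\to1$, no cluster dominates the sample, and $\tilde\tau$ is
consistent. With bounded design weights, the bound in (c) tends to zero if
$\max_in_i=o(n^{1/2})$. The proof uses neither
Assumption~\ref{a:overlap} nor Assumption~\ref{a:indep}, and it applies to any
nonnegative $\cF$-measurable weights satisfying \eqref{eq:cal}.

To see that Assumption~\ref{a:lin} is necessary, and to cover informative
designs, we consider a sequence of populations and samples with the law of a
unit held fixed.

\begin{assumption}\label{a:reg}
$X$ is bounded, $\var(X)$ is nonsingular, and the design weights are uniformly
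bounded. Moreover, in probability,
\begin{enumerate}
\item[(i)] $N^{-1}\sum_{i,j}\omega_{ij}f_{ij}\to E(f)$ for every
square-integrable $f(X,U,A,Y)$;
\item[(ii)] $\max_{i\in S_I}|\hE_i(f)-E(f\mid U=U_i)|\to0$ for every bounded
$f(X,U,A)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{r:design}
Suppose that each stage uses simple random or Poisson sampling, with inclusion
probabilities bounded away from zero, and that clusters are subsampled
independently. The Poisson probabilities may depend on the outcomes. If
$\max_iN_i/N\to0$ and $\min_iN_i/\log M\to\infty$, then (i) and (ii) hold
whatever the propensity score; see Appendix~C. Some logarithmic growth is
needed for the estimator to exist. In the design of Theorem~\ref{t:counter},
under any model, a sampled cluster has only one treatment level with
probability at least $2^{1-k}$, so that $\pr(\cE)\le(1-2^{1-k})^m$.
\end{remark}

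\begin{theorem}\label{t:sharp}
Under Assumptions~\ref{a:ign}--\ref{a:moment} and \ref{a:reg},
$\pr(\cE)\to1$. There is a bounded function $\alpha^*(X,U,A)$, not depending
on the design, such that $\max_{i,j}|\alpha_{ij}-\alpha^*_{ij}|\to0$ and
\begin{equation}\label{eq:limit}
\tcal-\tau\to\Delta=E\{(I_1\alpha^*-1)\mu_1\}-E\{(I_0\alpha^*-1)\mu_0\}
\end{equation}
in probability. Furthermore:
\begin{enumerate}
\item[(a)] $\Delta=0$ if Assumption~\ref{a:lin} holds. With logistic initial
weights, $\Delta=0$ also if $\mathrm{logit}\,e\in\cL$.
\item[(b)] If Assumption~\ref{a:lin} fails, then for the same law of
$\{X,U,Y(0),Y(1)\}$ there is a treatment mechanism satisfying
Assumptions~\ref{a:ign} and \ref{a:overlap} for which $\Delta\ne0$.
\end{enumerate}
\end{theorem}

For the designs of Remark~\ref{r:design}, then, $\tcal$ is consistent under
every propensity score with overlap if and only if Assumption~\ref{a:lin}
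holds. Part (a) is the double robustness mentioned in the Introduction.

Finally we center the normal approximation at $\tau$. Like \citet{yang2016},
we take the central limit theorem for the Horvitz--Thompson estimator as a
condition on the design.

\begin{theorem}\label{t:clt}
Suppose that Assumptions~\ref{a:ign}--\ref{a:reg} hold and that the design is
noninformative. Let $\phi=\mu_1-\mu_0-\tau+(I_1-I_0)\alpha^*\epsilon$. Then
\[
\tcal-\tau=\hE(\phi)+o_p(N^{-1/2}).
\]
Put $T=N^{-1}\sum_{i,j}\omega_{ij}\phi_{ij}$ and $V=\var(T)$. If
$\var(\phi)>0$ and $V^{-1/2}T\to\mathcal N(0,1)$ in distribution, then
$V^{-1/2}(\tcal-\tau)\to\mathcal N(0,1)$ in distribution.
\end{theorem}

\section{Extension to multiple treatments}

Suppose that $A$ takes finitely many values, and that nonnegative
$\cF$-measurable weights satisfy \eqref{eq:cal} at every level. The contrast
of levels $a$ and $a'$ is estimated by $\hE\{(I_a-I_{a'})\alpha Y\}$. The
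proof of Theorem~\ref{t:main} involves only the units in the two arms being
compared. The theorem therefore holds with
$\tilde\tau=\hE(\mu_a-\mu_{a'})$, provided that ignorability holds at these
two levels and $\mu_a,\mu_{a'}\in\cL$. Some condition on the outcome is again
required, since two levels are a special case.

\section{Discussion}

The cluster constraints remove any additive cluster effect, however it is
related to the treatment. They do not protect against curvature in the
covariates or against slopes that vary with the cluster effect. Curvature of a
known form can be handled by adding transformed covariates to $X$. Varying
slopes call for balance within clusters, as in \citet{benmichael2026}.

Our positive results have limits. Theorems~\ref{t:sharp} and \ref{t:clt}
assume bounded covariates and growing clusters. When the design is
informative, or when only the propensity score model is correct, we prove
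consistency but not asymptotic normality. We have not studied variance
estimation.

\appendix
\section*{Appendix}

We use two classical inequalities. The mean of $k$ independent variables with
values in an interval of length $L$, or of $k$ draws without replacement from
such values, differs from its expectation by $\delta$ or more with probability
at most $2\exp(-2k\delta^2/L^2)$ \citep{hoeffding1963}. If independent
centered variables $\xi_l$ have $\sum_lE(\xi_l^2)=1$, the distribution
function of their sum is uniformly within $6\sum_lE|\xi_l|^3$ of $\Phi$; this
is the Berry--Esseen inequality \citep[Section XVI.5]{feller1971}.

\section*{Appendix A. Proof of Theorem \ref{t:counter}}

\begin{proof}[Proof of (a)]
The assumptions and the value of $\tau$ are immediate. Each of the six values
of $(X,A)$ has probability at least $1/30$. Let $\mathcal G$ be the event
that, in every sampled cluster, each of the six relative frequencies lies
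between $6/7$ and $8/7$ times its probability. By Hoeffding's inequality,
$\pr(\mathcal G)\ge1-12m\exp(-ck)$ with $c=2/210^2$.

On $\mathcal G$, both treatments occur at every value $x$ in every cluster
$i$. For either loss, the pair $(i,x)$ then contributes to
\eqref{eq:objective} a continuous function of $t=\gamma_i+bx$ that tends to
infinity with $|t|$. Hence the minima are attained, and
$\mathcal G\subset\cE$.

Work on $\mathcal G$ and fix a cluster. By \eqref{eq:tilt}, a treated unit
with $X=x$ has a weight $\alpha(x)$ that is a sum of at most two exponentials
in $x$ with positive coefficients. The Cauchy--Schwarz inequality gives
$\alpha(1)\le\{\alpha(0)\alpha(2)\}^{1/2}$. Let $f_x$ be the relative
frequency of $(X,A)=(x,1)$. The corresponding probabilities are $1/30$, $1/20$
and $3/10$, so $f_1\le2/35$ and $(f_0f_2)^{1/2}\ge3/35$. The masses
$w_x=f_x\alpha(x)$ sum to one by \eqref{eq:cal}, and therefore
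\[
w_1\le\tfrac23(w_0w_2)^{1/2}\le\tfrac13(w_0+w_2)=\tfrac13(1-w_1).
\]
Thus $w_1\le1/4$. As $\tcal$ is the average of $w_1$ over the sampled
clusters, $\tcal\le1/4$ on $\mathcal G$. The bound on the expectation follows
because $\tcal\le1$ on $\cE$ and $\pr(\mathcal G\mid\cE)\ge\pr(\mathcal G)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $P$ be uniform on $[1/4,3/4]$, and let $r(P)$ be the residual of the
constant $1$ after least squares projection on $P,\ldots,P^k$. It is a nonzero
polynomial, and $E(r)=E(r^2)>0$. For a small $\delta>0$, let $B$ be binary
with $\pr(B=1\mid P)=1/2\pm\delta r(P)$, one sign for each model. Take
$U=(P,B)$, $e=P$, $Y(0)=0$ and $Y(1)=B$, with $X$ independent of everything
else. Assumptions~\ref{a:ign}--\ref{a:lin} hold, and
$\tau=1/2\pm\delta E(r^2)$.

In a sampled cluster, a given treatment vector with $l\ge1$ treated units
occurs together with $B=1$ with probability
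$E[P^l(1-P)^{k-l}\{1/2\pm\delta r(P)\}]$. This does not depend on the sign,
since $P^l(1-P)^{k-l}$ is a combination of $P,\ldots,P^k$. The same is true
for $B=0$. If $l=0$, then $B$ is not observed. So the observed data have the
same law in the two models.
\end{proof}

\section*{Appendix B. Proof of Theorem \ref{t:main}}

\begin{proof}
Put $v_{ij}=\omega_{ij}\alpha_{ij}/\hat N$. Applying \eqref{eq:balance} to
$\mu_1$ and $\mu_0$ gives
\begin{equation}\label{eq:identity}
\tcal-\tilde\tau=\hE\{(I_1-I_0)\alpha\epsilon\}
=\sum_{i,j}(2A_{ij}-1)v_{ij}\epsilon_{ij}.
\end{equation}
The coefficients are $\cF$-measurable, so (a) follows from \eqref{eq:errors}.

By \eqref{eq:cal}, the nonnegative numbers $v_{ij}$ sum to $\nu_i$ over each
arm of cluster $i$. Hence $v_{ij}\le\nu$ and $\sum v_{ij}=2$, and so
\[
4/n\le\sum v_{ij}^2\le2\nu .
\]
Since $s^2=\sum v_{ij}^2E(\epsilon_{ij}^2\mid\cF)$, the upper bound gives (b).
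The lower bound gives
\[
\frac{\sum v_{ij}^3E(|\epsilon_{ij}|^3\mid\cF)}{s^3}
\le\frac{c_3\,\nu}{c_2^{3/2}(\sum v_{ij}^2)^{1/2}}
\le\frac{c_3}{2c_2^{3/2}}\,n^{1/2}\nu,
\]
and (c) follows from the Berry--Esseen inequality applied given $\cF$.
\end{proof}

\section*{Appendix C. Proof of Theorem \ref{t:sharp}}

Call a bounded variable $f$ \emph{balanced} if $E(f\mid U)=0$ and $E(fX)=0$.
Then $E(f\ell)=0$ for every integrable $\ell\in\cL$. One lemma handles both
steps of the computation. It is the usual argument for minimizers of convex
functions \citep{hjort1993}, made uniform over the clusters.

\begin{lemma}\label{l:convex}
Let Assumptions~\ref{a:overlap}, \ref{a:indep} and \ref{a:reg} hold. Let
$\rho^*(t)$ be $\log\{1+\exp(t)\}-At$ or $I_a\,d^*\exp(t)-t$, where
$d^*(X,U,A)\ge1$ is bounded. Suppose that the convex losses in
\eqref{eq:objective} satisfy $\max_{i,j}|\rho_{ij}(t)-\rho^*_{ij}(t)|\to0$ in
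probability, uniformly for bounded $t$. Then there is exactly one bounded
$t^*=\gamma^*(U)+b^{*T}X$, up to null sets, for which the derivative
$(\rho^*)'(t^*)$ is balanced. With probability tending to one
\eqref{eq:objective} attains its minimum, and its minimizers satisfy
$|\hat b-b^*|+\max_i|\hat\gamma_i-\gamma^*(U_i)|=o_p(1)$.
\end{lemma}

\begin{proof}
Below, $c$ and $C$ denote positive constants not depending on $u$. By overlap,
$E\{\rho^*(t)\mid X,U\}\ge c|t|-C$, and its second derivative is bounded away
from zero for bounded $t$. Put
$F_u(\gamma,b)=E\{\rho^*(\gamma+b^TX)\mid U=u\}$. The covariate is bounded,
independent of $U$, and has nonsingular variance. Hence
$F_u\ge c(|\gamma|+|b|)-C$, and on each bounded set $F_u$ is bounded,
Lipschitz and strongly convex, uniformly in $u$.

It follows that $F_u(\cdot,b)$ has a unique minimizer $\gamma_u(b)$. For
bounded $b$ this minimizer is bounded and continuous in $b$, uniformly in $u$.
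The minimum $G_u(b)$ is strictly convex, at least $c|b|-C$, and uniformly
Lipschitz on bounded sets. So $G(b)=E\{G_U(b)\}$ has a unique minimizer $b^*$.
With $\gamma^*(u)=\gamma_u(b^*)$, the variable $t^*$ is the unique minimizer
of $E\{\rho^*(t)\}$ over bounded $t\in\cL$. By convexity it is characterized
by its first-order conditions, which say that $(\rho^*)'(t^*)$ is balanced.

Let $\hat F_i(\gamma,b)=\hE_i\{\rho(\gamma+b^TX)\}$. Replace $\rho$ by
$\rho^*$, apply Assumption~\ref{a:reg}(ii) on a finite net, and use the
Lipschitz property of $\rho^*$. This gives
$\max_i|\hat F_i-F_{U_i}|=o_p(1)$ uniformly on bounded sets. We now use twice
the fact that a convex function which is larger everywhere on a sphere than at
its center attains its minimum, and does so only inside the sphere.

Fix $0<\delta<1$. For $|b-b^*|\le1$, strong convexity gives
$F_u\{\gamma_u(b)\pm\delta,b\}\ge G_u(b)+c\delta^2$. So, with probability
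tending to one, for all $i$ and all such $b$, the function $\hat F_i(\cdot,b)$
attains its minimum, and only within $\delta$ of $\gamma_{U_i}(b)$.
Consequently, uniformly for $|b-b^*|\le1$,
\[
\hat G(b):=\sum_i\nu_i\inf_\gamma\hat F_i(\gamma,b)
=\hE\{G_U(b)\}+o_p(1)=G(b)+o_p(1),
\]
where the last step uses Assumption~\ref{a:reg}(i) on a finite net. The
function $\hat G$ is convex, and being finite on a ball it is finite
everywhere. The minimum of $G$ on the sphere $|b-b^*|=\delta$ exceeds
$G(b^*)$. So, with probability tending to one, $\hat G$ attains its minimum,
and only within $\delta$ of $b^*$. Since $\delta$ is arbitrary and
$\gamma_u(b)$ is continuous uniformly in $u$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Lemma~\ref{l:convex} applied to Step~0 gives a bounded $d^*\ge1$ with
$\max|d_{ij}-d^*_{ij}|=o_p(1)$; for uniform initial weights, take $d^*=1$.
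Applied next to Step~1 in each arm, it gives $\pr(\cE)\to1$ and
$\max|\alpha_{ij}-\alpha^*_{ij}|=o_p(1)$. Here $\alpha^*$ is the only function
of the form $d^*\exp(t_A)$, with bounded $t_0,t_1\in\cL$, for which
\begin{equation}\label{eq:popbal}
I_0\alpha^*-1\quad\text{and}\quad I_1\alpha^*-1\quad\text{are balanced.}
\end{equation}
Since $\hE(|Y|)=O_p(1)$, Assumption~\ref{a:reg}(i) gives
$\tcal\to E\{(I_1-I_0)\alpha^*Y\}$. By Assumption~\ref{a:ign}, this is
\eqref{eq:limit}.

(a) If $\mu_0,\mu_1\in\cL$, then $\Delta=0$ by \eqref{eq:popbal}. If
$\mathrm{logit}\,e\in\cL$, then $\mathrm{logit}\,e$ is the limit in Step~0,
because it is bounded and $e-A$ is balanced. So $d^*=I_1/e+I_0/(1-e)$, and
$E(I_ad^*-1\mid X,U)=0$. Uniqueness in \eqref{eq:popbal} gives
$\alpha^*=d^*$, and again $\Delta=0$.

(b) If $\mu_0$ and $\mu_1$ are not both in $\cL$, then
$\psi=\mu_1/p+\mu_0/(1-p)$ lies outside $\cL$ for $p=1/2$ or for $p=1/3$. Fix
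such a $p$. By Assumption~\ref{a:indep}, the orthogonal projection on the
square-integrable elements of $\cL$ is
\[
\Pi f=E(f\mid U)+\mathrm{cov}(f,X)\var(X)^{-1}\{X-E(X)\},
\]
and it maps bounded functions to bounded functions. Let
$\zeta=\mathrm{sign}(\psi-\Pi\psi)$ and $h=\zeta-\Pi\zeta$. Then $h$ is
balanced, and $E(h\psi)=E|\psi-\Pi\psi|>0$.

Given $(X,U)$, assign treatment independently of the potential outcomes with
probability $e=p+\delta h$, where $\delta>0$ is small enough for overlap.
Since $p-A$ is balanced, the limiting fit in Step~0 is the constant $p$. Thus
$d^*$ is constant on each arm, for either choice of initial weights. The
function $I_1/p+I_0/(1-p)$ has the required form and satisfies
\eqref{eq:popbal}, so it equals $\alpha^*$. Therefore
\[
\Delta=\frac{\delta E(h\mu_1)}{p}+\frac{\delta E(h\mu_0)}{1-p}
=\delta E(h\psi)>0.\qedhere
\]
\end{proof}

\begin{proof}[Verification of (i) and (ii) in Remark~\ref{r:design}]
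The total $\sum\omega_{ij}f_{ij}$ has mean $NE(f)$. Its variance is the
variance of the population total plus the expected design variances of the two
stages. For the designs listed, each of the three is at most a constant times
\[
\sum_{i=1}^ME\Big\{\Big(\sum_{j=1}^{N_i}|f_{ij}|\Big)^2\Big\}
\le E(f^2)\sum_{i=1}^MN_i^2=o(N^2),
\]
which proves (i). For bounded $f$, apply Hoeffding's inequality to the
population mean of cluster $i$ given $U_i$, and then to its second-stage
sample given the population. This shows that
$N_i^{-1}\sum_j\pi_{j|i}^{-1}f_{ij}$ is within $\delta$ of $E(f\mid U=U_i)$
except with probability $4\exp(-c\delta^2N_i)$. These probabilities sum to
$o(1)$ over the $M$ clusters. Dividing by the same quantity for $f=1$ proves
(ii).
\end{proof}

\section*{Appendix D. Proof of Theorem \ref{t:clt}}

\begin{proof}
By \eqref{eq:identity}, on $\cE$,
\[
\tcal-\tau-\hE(\phi)=\hE\{(I_1-I_0)(\alpha-\alpha^*)\epsilon\}.
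\]
By \eqref{eq:errors}, given $\cF$ the right side has mean zero and variance at
most
\[
\max_{i,j}|\alpha_{ij}-\alpha^*_{ij}|^2\;
\frac{\max_{i,j}\omega_{ij}}{\hat N}\;
\hE\{E(\epsilon^2\mid X,U,A)\}.
\]
This is $o_p(N^{-1})$ by Theorem~\ref{t:sharp} and
Assumptions~\ref{a:moment} and \ref{a:reg}, so Chebyshev's inequality gives
the expansion. Next, the expectation of $T$ given the population is the
population mean of $\phi$, and two units of one cluster have covariance
$\var\{E(\phi\mid U)\}\ge0$. Hence $V\ge\var(\phi)/N$, and the remainder is
$o_p(V^{1/2})$. Since $\hE(\phi)=(N/\hat N)T$ and $\hat N/N\to1$ in
probability, Slutsky's theorem completes the proof.
\end{proof}

\end{document}
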